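# Sharp Drift Bounds for Contracting Piecewise Affine Abstractions under Moving Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical control of piecewise affine (PWA) systems, a PWA abstraction can be made to switch together with the concrete system, so that its partition moves with the tracking error. However, the abstraction then drifts away from the trajectory planned on its nominal partition. In this paper, we determine the worst-case order of this drift when the cells move by at most $\delta$ and the nominal abstraction is contracting. First, for contraction in a smooth norm, such as a quadratic norm, the drift is shown to be $O(\delta)$, uniformly in time and in the input. Then, for an arbitrary norm on $\mathbb R^m$, a common input matrix, and bounded inputs and initial states, it is shown to be $O(\delta^{1/m})$ as $\delta\to0$. Furthermore, the exponent $1/m$ is sharp. For each $m\ge2$ we give an $\ell_1$-contracting example in which an interface of gain $\kappa$ makes the tracking error $O(1/\kappa)$, while the worst-case distance from the plan has order $\kappa^{-1/m}$.

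## I. Introduction

Piecewise affine (PWA) models describe plants whose dynamics change from one polyhedral region to another. Since direct synthesis for such plants is expensive, it is attractive to plan on a simpler model. Approximate simulation supports this: an *interface* makes the concrete system follow an abstraction, and a *simulation function* bounds the error between them [1], [2], [3].

Song, Kurtz, Welikala, Antsaklis and Lin [4] carried this framework over to PWA abstractions of PWA systems. To keep the modes of the two systems consistent under disturbances, they let the concrete state select the mode of the abstraction. The abstract partition therefore moves with the tracking error. Their bound compares the plant with the abstraction *as executed*. A planner, however, does not know the future disturbances and works with the nominal partition. This raises the question of how far the executed abstraction can drift from the plan. The question is delicate because the abstract vector field may be discontinuous, so a small displacement of a boundary can cause a large change of velocity.

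Some incremental stability is needed for the drift to be small, and contraction is the usual assumption [5], [6]. For Euclidean one-sided Lipschitz inclusions, a state perturbation of size $\delta$ changes solutions by $O(\sqrt\delta)$ [7]. The order improves to $\delta$ under a strengthened, coordinatewise condition [8]. It also improves to $\delta$ for subgradient flows of convex piecewise linear functions with finitely many pieces, whose vector fields are piecewise constant [9], [10]. For two modes, an order-one estimate for boundary-layer regularization is given in [6]. Related Lipschitz estimates are known for polyhedral Skorokhod problems [11], [12]. To our knowledge, the correct order for contracting PWA systems with many modes has not been determined, even in the Euclidean norm.

This paper makes three contributions:

1. For abstractions that contract in a smooth norm, we prove that the drift is $O(\delta)$. This improves the square-root estimate for PWA systems, and allows state-dependent jumps and time-varying inputs.
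2. For abstractions that contract in any norm on $\mathbb R^m$ and have a common input matrix, we prove that the drift is $O(\delta^{1/m})$ for bounded inputs and initial states.
3. We show that the order $\delta^{1/m}$ occurs in the $\ell_1$ norm, with $m+1$ modes, inside the architecture of [4]. For $m\ge3$, even the square-root estimate thus fails in general norms.

Section II formulates the problem and collects preliminary facts. Section III proves the upper bounds. Section IV gives examples that establish sharpness and explain the assumptions, and Section V concludes.

## II. Background

### A. Problem Formulation

Consider the concrete system

$$
\dot{\mathbf x}_1=\mathbf A_i\mathbf x_1+\mathbf B_i\mathbf u_1+\mathbf c_i,\qquad \mathbf y_1=\mathbf C_i\mathbf x_1, \tag{1}
$$

where the mode $i$ is determined by $\mathbf x_1\in\mathbb R^n$ and $\mathbf c_i$ is a bounded disturbance. The abstraction has state $z\in\mathbb R^m$, output $\mathbf Hz$ and dynamics

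$$
\dot z=\varphi_j(z,v):=\mathbf F_jz+\mathbf G_jv+b_j,\qquad j=1,\dots,s. \tag{2}
$$

The input $v$ is measurable and locally bounded, with values in a set $\mathcal U$. The input transformation of [4] is absorbed into $\mathbf F_j$, and [4] treats the case $b_j=0$. As in the examples of [4], we use one lift $\mathbf P$ for all modes, with $\mathbf H=\mathbf C_i\mathbf P$. The tracking error is $\tilde{\mathbf x}=\mathbf x_1-\mathbf Pz$, so $\mathbf y_1-\mathbf Hz=\mathbf C_i\tilde{\mathbf x}$.

In [4], the abstract mode $j$ is active on a polyhedron $\mathbf E_j\mathbf x_1\ge\mathbf f_j$, that is, when

$$
\mathbf E_j\mathbf Pz\ge\mathbf f_j-\mathbf E_j\tilde{\mathbf x}. \tag{3}
$$

The nominal cells are $\mathcal X_j=\{z:\mathbf E_j\mathbf Pz\ge\mathbf f_j\}$. We assume throughout that they form a *tiling*: finitely many closed convex polyhedra that cover $\mathbb R^m$ and have nonempty, pairwise disjoint interiors. Solutions are understood in the sense of Filippov. The *plan* $z^0$ therefore satisfies

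$$
\dot z^0\in\Phi_v(z^0),\qquad \Phi_v(z):=\operatorname{conv}\{\varphi_j(z,v):z\in\mathcal X_j\}. \tag{4}
$$

Fix a norm $\|\cdot\|$ on $\mathbb R^m$. Let $B(q,\rho)$ denote its closed balls, and put $\Lambda=\max_j\|\mathbf F_j\|$.

**Definition 1.** For $\delta>0$, a *$\delta$-trajectory* is a locally absolutely continuous path such that

$$
\dot z\in\operatorname{conv}\{\varphi_j(z,v):\operatorname{dist}(z,\mathcal X_j)\le\delta\}\quad\text{a.e.} \tag{5}
$$

Its *drift* is $\sup_{t\ge0}\|z(t)-z^0(t)\|$, where $z^0$ is the plan with the same input and initial state.

This is a variant of the spread systems of [10]. It also covers hysteresis and noisy mode detection.

Hoffman's bound [13] states that the distance from a point to a nonempty polyhedron is at most a constant, depending on the constraint matrix, times the largest constraint violation. By (3), there is hence a constant $\gamma>0$ such that *whenever $\|\tilde{\mathbf x}(t)\|\le\varepsilon$ for all $t$, the executed abstraction is a $\gamma\varepsilon$-trajectory.* Our objective is to bound the drift of all $\delta$-trajectories.

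### B. Contraction and Tangent Systems

Linear functionals are written as row vectors, with dual norm $\|\cdot\|_*$. Let

$$
\mathcal N(\xi)=\{\nu:\|\nu\|_*\le1,\ \nu\xi=\|\xi\|\}.
$$

The norm is *smooth* if $\mathcal N(\xi)$ has a single element $\nu_\xi$ for every $\xi\ne0$. The dual of a smooth norm is strictly convex. Quadratic norms and the $\ell_p$ norms with $1<p<\infty$ are smooth.

By a *PWA map* we mean a map $\Phi(z)=\operatorname{conv}\{\mathbf F_jz+b_j:z\in\mathcal X_j\}$ defined on a tiling. Each $\Phi_v$ is such a map.

**Definition 2.** Let $\lambda\ge0$. A PWA map $\Phi$ is *$\lambda$-contracting* if, for all $z,z'$ and all $k\in\Phi(z)$, $k'\in\Phi(z')$, there is $\nu\in\mathcal N(z-z')$ with

$$
\nu(k-k')\le-\lambda\|z-z'\|. \tag{6}
$$

The abstraction is *contracting* if there is $\lambda>0$ such that $\Phi_v$ is $\lambda$-contracting for every $v\in\mathcal U$.

This is the standard dissipativity condition, imposed on sliding velocities as well. Given a bounded measurable shift $\eta$ and a locally integrable input $w$, an *$(\eta,w)$-solution* of $\Phi$ is a solution of

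$$
\dot x\in\Phi(x+\eta(t))+w(t).
$$

Such solutions exist for all time from every initial state. Indeed, the right-hand side has nonempty compact convex values and linear growth, is measurable in $t$, and is upper semicontinuous in $x$ [14].

**Lemma 1.** *If $\Phi$ is $\lambda$-contracting, $x$ is an $(\eta,w)$-solution and $x'$ is an $(\eta,w')$-solution, then*

$$
\|x(t)-x'(t)\|\le e^{-\lambda t}\|x(0)-x'(0)\|+\int_0^te^{-\lambda(t-\sigma)}\|w(\sigma)-w'(\sigma)\|\,d\sigma .
$$

*Proof.* Let $\xi=x-x'$, and let $t$ be a time at which $\xi$ and $\|\xi\|$ are differentiable. For any $\nu\in\mathcal N(\xi(t))$, the function $\|\xi(\cdot)\|-\nu\xi(\cdot)$ is minimal at $t$. Thus $\frac{d}{dt}\|\xi\|=\nu\dot\xi$. Choosing $\nu$ from (6) at the points $x+\eta$ and $x'+\eta$ gives $\frac d{dt}\|\xi\|\le-\lambda\|\xi\|+\|w-w'\|$ almost everywhere. ∎

Note that Lemma 1 requires the two shifts to be equal, whereas the drift problem compares different shifts.

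A *conical system* is a PWA map $\Phi(x)=\operatorname{conv}\{g_j:x\in\mathcal C_j\}$ whose cells $\mathcal C_j$ are cones and whose velocities $g_j$ are constant. Its *spine* is $T=\bigcap_j\mathcal C_j$.

The *tangent system* of a PWA map at a point $p$ is the following conical system. Its cells are the tangent cones $\mathcal C_j(p)$ of those $\mathcal X_j$ that contain $p$, and its velocities are $\mathbf F_jp+b_j$. As $p$ varies, only finitely many tilings arise in this way.

**Lemma 2.**

1. *Every tangent system of a $\lambda$-contracting PWA map is $0$-contracting.*
2. *The spine $T$ of a conical system is a subspace, and $\mathcal C_j+T=\mathcal C_j$. Call $\operatorname{codim}T$ the rank of the system. The tangent system at any $p\notin T$ has smaller rank.*
3. *If a conical system is $0$-contracting and $W=\operatorname{span}\{g_i-g_j\}$, then $\|\xi\|\le2\operatorname{dist}(\xi,T)$ for all $\xi\in W$.*

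*Proof.* 1) Fix $x,x'$. For small $\epsilon>0$, we have $p+\epsilon x\in\mathcal X_j$ exactly when $p\in\mathcal X_j$ and $x\in\mathcal C_j(p)$, and likewise for $x'$. Apply (6) at $p+\epsilon x$ and $p+\epsilon x'$ with fixed convex weights. Then let $\epsilon\to0$, using the compactness of $\mathcal N(x-x')$.

2) Let $u\in T$. If $x\in\operatorname{int}\mathcal C_j$ and $x-u\in\operatorname{int}\mathcal C_i$, then $x=(x-u)+u\in\operatorname{int}\mathcal C_i$, so $i=j$. Such points $x$ are dense in $\mathcal C_j$, and hence $\mathcal C_j-u\subseteq\mathcal C_j$. In particular $-u\in T$, and the first two claims follow. If $p\in\mathcal C_j$, then $\mathcal C_j(p)=\mathcal C_j+\mathbb Rp$. The tangent spine therefore contains $T+\mathbb Rp$.

3) Let $u\in T$. Then $\Phi(u)=\Phi(0)=\operatorname{conv}\{g_j\}$, so a small positive multiple of $\xi$ lies in $\Phi(u)-\Phi(0)$. By (6), some $\nu\in\mathcal N(u)$ has $\nu\xi\le0$. Hence $\|u\|\le\nu(u-\xi)\le\|u-\xi\|$, which gives $\|\xi\|\le2\|u-\xi\|$. ∎

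## III. Main Results

We first treat smooth norms, for which we construct a simulation function between the executed abstraction and the plan. We then treat arbitrary norms by induction on the rank of the tangent systems.

### A. Contraction in a Smooth Norm

In this part the norm is smooth and the abstraction is contracting. Let $\mathcal A$ be the set of facet normals $a$ of the cells, taken with both signs and with $\|a\|_*=1$, for which some vector $d_a$ satisfies

$$
ad_a=1,\qquad \nu_\xi d_a=0\quad\text{for all }\xi\in\ker a\setminus\{0\}. \tag{7}
$$

The vector $d_a$ is unique, since a nonzero difference $\xi$ of two such vectors would satisfy $\|\xi\|=\nu_\xi\xi=0$. By (7), $\|\xi\|\le\|\xi+\alpha d_a\|$ for all $\xi\in\ker a$ and $\alpha\in\mathbb R$. Thus the projection $\Pi_a=\mathbf I-d_aa$ has norm at most one.

**Lemma 3.** *For $y\in\mathcal X_i$, $y'\in\mathcal X_j$ and $v\in\mathcal U$,*

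$$
\varphi_i(y,v)-\varphi_j(y',v)=\mathbf F(y-y')-\sum_{a\in\mathcal A}\alpha_ad_a, \tag{8}
$$

*where $\mathbf F\in\operatorname{conv}\{\mathbf F_l\}$, all $\alpha_a\ge0$, and $\alpha_a>0$ only if $a(y-y')\ge0$.*

*Proof.* Call an $(m-1)$-dimensional intersection of two cells a wall. Suppose that we cross a wall at a relative interior point $p$. Let $a$ be its unit normal pointing into the new cell, and let $J$ be the new velocity at $p$ minus the old one.

The tangent system at $p$ consists of two half-spaces. By Lemma 2(1), applied at $\xi$ and $0$, we have $\nu_\xi J\le0$ whenever $\xi\neq0$ and $a\xi\ge0$. Using both signs of $\xi\in\ker a$ gives $\nu_\xi J=0$ on $\ker a\setminus\{0\}$. If $J\ne0$, then $\nu_JJ>0$ forces $aJ<0$. In that case $a\in\mathcal A$ and $J=-\alpha d_a$ with $\alpha=-aJ>0$.

For a dense set of pairs $(y,y')\in\mathcal X_i\times\mathcal X_j$, both points are interior and the segment from $y'$ to $y$ changes cells only by crossing walls transversally at relative interior points. Since the cells are convex, there are at most $s-1$ crossings. At each of them $a(y-y')>0$. Adding the affine increments and the jumps gives (8). The coefficients $\alpha_a$ are locally bounded, so the general case follows by taking limits. ∎

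The next lemma is a form of the known bounded variation property of paracontracting matrix products [15], [16]. We include a proof.

**Lemma 4.** *There is $\Theta<\infty$ such that, for every word $a_1,\dots,a_n$ in $\mathcal A$ and every $\nu$,*

$$
\sum_{l=1}^n|\nu\,\Pi_{a_1}\cdots\Pi_{a_{l-1}}d_{a_l}|\le\Theta\|\nu\|_* . \tag{9}
$$

*Proof.* We use induction on the set $\mathcal B\subseteq\mathcal A$ of permitted letters, the empty set being trivial. The space $D=\operatorname{span}\{d_a:a\in\mathcal B\}$ is invariant under each $\Pi_a$ with $a\in\mathcal B$. The sum therefore depends only on the restriction of $\nu$ to $D$. Let $|\cdot|_D$ be the dual norm on $D^*$, which is strictly convex.

We claim that there is $q<1$ with $|\nu\Pi_{a_1}\cdots\Pi_{a_n}|_D\le q|\nu|_D$ whenever the word contains every letter of $\mathcal B$. Otherwise there are unit functionals $\nu^k\to\nu$ in $D^*$, and such words, for which the final norms tend to one.

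Each of these words has a first letter $a$ with $\nu d_a\ne0$, and we may assume that it is the same for all $k$. The earlier projections fix $\nu$ and are nonexpansive. Hence the iterates just after this letter converge to $\nu\Pi_a$. Since $\nu\Pi_a\ne\nu$, strict convexity gives

$$
|\nu\Pi_a|_D=\left|\tfrac12(\nu+\nu\Pi_a)\Pi_a\right|_D\le\left|\tfrac12(\nu+\nu\Pi_a)\right|_D<1 .
$$

Later projections cannot increase the norm. This contradiction proves the claim.

Now cut any word into successive shortest blocks that contain all of $\mathcal B$, followed by a remainder. The remainder uses a proper subset of $\mathcal B$, and so does each block without its last letter. Let $\Theta'$ be a constant valid for all proper subsets. Applying it to norm-preserving extensions from $D$, we see that each piece contributes at most $\Theta'+\max_a\|d_a\|$ times the $|\cdot|_D$-norm of its initial functional. These norms decay by the factor $q$ per block. Thus $\Theta=(\Theta'+\max_a\|d_a\|)/(1-q)$ is valid for $\mathcal B$. ∎

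**Simulation Function.** The norm itself can grow rapidly when the wrong mode is active. We therefore modify it, adapting the invariant-set technique for Skorokhod problems [11], [12]. Put $\Psi_a(\xi)=\xi-(a\xi+2\delta)d_a$ and

$$
\mathcal V(\xi)=\sup\{\|\Psi_{a_1}\circ\dots\circ\Psi_{a_n}(\xi)\|:\ n\ge0,\ a_l\in\mathcal A\}.
$$

The composition equals

$$
\Pi_{a_1}\cdots\Pi_{a_n}\xi-2\delta\sum_{l=1}^n\Pi_{a_1}\cdots\Pi_{a_{l-1}}d_{a_l}.
$$

By Lemma 4, $\mathcal V$ is thus finite, convex and $1$-Lipschitz, with

$$
\|\xi\|\le\mathcal V(\xi)\le\|\xi\|+2\Theta\delta. \tag{10}
$$

By construction $\mathcal V(\Psi_a\xi)\le\mathcal V(\xi)$. Every subgradient $\nu\in\partial\mathcal V(\xi)$ therefore satisfies $(a\xi+2\delta)\,\nu d_a\ge0$. In particular,

$$
a\xi\ge-\delta\quad\Longrightarrow\quad\nu d_a\ge0. \tag{11}
$$

Finally, (6) in the interior of $\mathcal X_j$ gives $\nu_\xi\mathbf F_j\xi\le-\lambda\|\xi\|$. As $h\downarrow0$, the quotients $(\|\xi+h\mathbf F_j\xi\|-\|\xi\|)/h$ decrease to the continuous function $\nu_\xi\mathbf F_j\xi$. The convergence is uniform on the unit sphere by Dini's theorem. We can hence fix $h>0$ with

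$$
\|\mathbf I+h\mathbf F_j\|\le1-h\lambda/2\quad\text{for all }j. \tag{12}
$$

**Theorem 1.** *Suppose that the abstraction is contracting in a smooth norm. Then, for every $\delta>0$, every $\delta$-trajectory $z$ and every plan $z^0$ with the same input,*

$$
\|z(t)-z^0(t)\|\le e^{-\lambda t/2}\|z(0)-z^0(0)\|+\Big(2\Theta+\frac{4\Theta}{\lambda h}+\frac{4\Lambda}{\lambda}\Big)\delta,\qquad t\ge0 .
$$

*Proof.* Let $\xi=z-z^0$. For almost every $t$, $\dot\xi$ is a convex combination of vectors $\varphi_i(z,v)-\varphi_j(z^0,v)$ with $\operatorname{dist}(z,\mathcal X_i)\le\delta$ and $z^0\in\mathcal X_j$. For each such vector choose $y\in\mathcal X_i$ with $\|y-z\|\le\delta$. By Lemma 3, the vector equals

$$
\mathbf F\xi+(\mathbf F-\mathbf F_i)(y-z)-\sum_a\alpha_ad_a, \tag{13}
$$

where $\alpha_a>0$ only if $a\xi\ge-\delta$.

Take $\nu\in\partial\mathcal V(\xi)$, so that $\|\nu\|_*\le1$. As in Lemma 1, $\frac d{dt}\mathcal V(\xi)=\nu\dot\xi$ almost everywhere. By (11), the last term of (13) makes a nonpositive contribution. The middle term contributes at most $2\Lambda\delta$. For the first term, (10) and (12) give

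$$
\nu\mathbf F\xi\le\frac{\mathcal V(\xi+h\mathbf F\xi)-\mathcal V(\xi)}h\le-\frac\lambda2\mathcal V(\xi)+\frac{2\Theta\delta}h .
$$

Therefore $\dot{\mathcal V}\le-\frac\lambda2\mathcal V+2(\Theta/h+\Lambda)\delta$. Integrating and using (10) proves the bound. ∎

The constant does not depend on the input, the size of the state or the size of the jumps. The order $\delta$ is optimal already for $\dot z=-z-\operatorname{sgn}z$: the plan from $0$ stays at $0$, while a $\delta$-trajectory can reach $\delta$ when $\delta<1$.

**Remark 1.** For $\|z\|^2=z^T\mathbf Mz$, contraction amounts to two conditions. First, $\mathbf M\mathbf F_j+\mathbf F_j^T\mathbf M\le-2\lambda\mathbf M$ for all $j$. Second, the jump on crossing a wall in the direction of its normal $a$ is a nonpositive multiple of $\mathbf M^{-1}a^T$. Necessity was shown above, and sufficiency follows from the segment decomposition (8). These are multi-mode versions of conditions in [5], [6].

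### B. Contraction in an Arbitrary Norm

For a nonsmooth norm, the normal of a wall no longer determines the direction of the jump, and the previous construction fails. We first estimate conical systems. The scheme of restarting trajectories and inducting away from critical points is borrowed from [9]. Here errors can accumulate between restarts, and balancing them produces the exponent.

**Lemma 5.** *Let $r\ge1$, and fix a tiling by cones of rank at most $r$. There is a constant $C$, depending only on $r$, the cones and the norm, with the following property. Suppose that the velocities $g_j$ make the system $0$-contracting, and that $\|g_j+w(t)\|\le M$ for all $j$ and $t$. Let $x$ and $x'$ be $(\eta,w)$- and $(\eta',w)$-solutions with $x(0)=x'(0)$ and $\|\eta(t)\|,\|\eta'(t)\|\le\delta$. Then, for $\tau>0$,*

$$
\|x(\tau)-x'(\tau)\|\le C\big(\delta+\delta^{1/r}(M\tau)^{1-1/r}\big). \tag{14}
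$$

*Proof.* We may assume that $M,\delta>0$. A system of rank zero has one cell, and then $x=x'$. For positive rank we use induction on $r$.

There is $\omega\in(0,1]$ such that, whenever $\operatorname{dist}(q,T)\ge\rho>0$, all cones meeting $B(q,\omega\rho)$ contain a common point $p\notin T$. To see this, scale and translate along $T$ so that $q$ lies in the compact set $\{q:\|q\|=\operatorname{dist}(q,T)=1\}$. If $q_k\to p$ in this set, then for large $k$ every cone meeting $B(q_k,1/k)$ contains $p$. The existence of $\omega$ follows by contradiction.

Put

$$
\rho=\max\{2\delta/\omega,\ \delta^{1/r}(M\tau)^{1-1/r}\},\qquad h=\omega\rho/(2M).
$$

Let $\xi=x-x'$. Since the inputs and the initial states agree, $\xi(t)\in W$. Consider an interval $[t_0,t_0+h]$.

If $\|\xi(t_0)\|<4\rho$, then $\|\xi\|\le4\rho+2Mh\le5\rho$ on this interval.

Otherwise, Lemma 2(3) gives $\operatorname{dist}(\xi(t_0),T)\ge2\rho$. One of the two states is then at distance at least $\rho$ from $T$. By symmetry, let it be $x(t_0)$. Let $\hat x$ be the $(\eta',w)$-solution that starts from $x(t_0)$ at time $t_0$. By Lemma 1, $\|\hat x-x'\|\le\|\xi(t_0)\|$.

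During the interval, $x+\eta$ and $\hat x+\eta'$ stay in $B(x(t_0),\omega\rho)$. Since $\mathcal C_j\subseteq\mathcal C_j(p)$ whenever $p\in\mathcal C_j$, both $x$ and $\hat x$ are solutions, with their respective shifts, of the tangent system at some $p\notin T$. By Lemma 2, this system is $0$-contracting and has rank at most $r-1$. Hence $\|x-\hat x\|\le\beta$ on the interval. Here $\beta=0$ if $r=1$, and otherwise the induction hypothesis and $\delta,Mh\le\rho$ allow

$$
\beta=C'\rho\,(\delta/\rho)^{1/(r-1)}.
$$

The constant $C'$ is uniform in $p$, because there are finitely many tangent tilings.

In both cases, $\|\xi\|\le\max\{5\rho,\|\xi(t_0)\|+\beta\}$ on the interval. Iterating gives

$$
\|\xi(\tau)\|\le5\rho+(1+\tau/h)\beta .
$$

For $r=1$ this proves (14). For $r\ge2$, the choice of $\rho$ gives $M\tau(\delta/\rho)^{1/(r-1)}\le\rho$. Thus $(1+\tau/h)\beta\le C'(1+2/\omega)\rho$, and (14) follows. ∎

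**Theorem 2.** *Suppose that the abstraction is contracting in some norm on $\mathbb R^m$, that $\mathbf G_j=\mathbf G$ for all $j$, and that $\mathcal U$ is bounded. For every $Z>0$ there are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every $\delta$-trajectory with $\|z(0)\|\le Z$ has drift at most $C\delta^{1/m}$.*

*Proof.* Every norm on $\mathbb R$ is smooth, so by Theorem 1 we may assume that $m\ge2$. Write $w=\mathbf Gv$ and $\Phi_v=\Phi+w$, where $\Phi$ is $\lambda$-contracting. All constants below are independent of $\delta$ and of the trajectory.

*Step 1: reduction to a shift.* There are $\rho_0>0$ and $\Gamma\ge1$ with the following property:

> (H) For every $q$ and every $\rho\le\rho_0$, the cells meeting $B(q,\rho)$ have a common point. Their common point nearest to $q$ in the Euclidean sense lies in $B(q,\Gamma\rho)$.

Indeed, by Farkas' lemma, an infeasible system of linear inequalities remains infeasible after a sufficiently small relaxation. This gives $\rho_0$. Hoffman's bound, applied to the finitely many nonempty intersections of cells, gives $\Gamma$.

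Apply (H) to $B(z(t),\delta)$, and call the resulting point $z(t)+\eta(t)$. Then $\eta$ is measurable and $\|\eta\|\le\delta':=\Gamma\delta$. By (5), $z$ is an $(\eta,\tilde w)$-solution with $\|\tilde w-w\|\le\Lambda\delta'$. Let $x$ be the $(\eta,w)$-solution from $z(0)$. Lemma 1 gives $\|z-x\|\le\Lambda\delta'/\lambda$. It remains to compare $x$ with the $(0,w)$-solution $z^0$.

*Step 2: boundedness.* Assume that $\delta'\le1$. The zero path is an $(\eta,-k)$-solution for any measurable selection $k(t)\in\Phi(\eta(t))$, and these selections are uniformly bounded. The same holds for the shift $0$. By Lemma 1, there is therefore $R\ge Z$ such that $B(0,R)$ is forward invariant for both $(\eta,w)$- and $(0,w)$-solutions. Let $M>0$ bound $\|\varphi_j(y,v)\|$ for all $j$, all $\|y\|\le R+1$ and all $v\in\mathcal U$.

*Step 3: local error.* Call $p$ a *vertex* if its tangent system has rank $m$. A vertex is the only common point of the cells containing it, so there are finitely many vertices. Put

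$$
\rho=(\delta')^{1/m},\qquad h=\rho/(2M).
$$

Take $\delta$ so small that $\rho\le\min\{\rho_0,1/2,1/\Gamma\}$ and $\lambda h\le1$. Then $\delta'\le\rho^2\le\rho/2$.

Let $q\in B(0,R)$ be farther than $\Gamma\rho$ from every vertex. We claim that the $(\eta,w)$- and $(0,w)$-solutions starting from $q$ at any time $t_0$ stay within $C_1\rho^2$ of each other on $[t_0,t_0+h]$.

On this interval, both solutions evaluate $\Phi$ only in $B(q,\rho)$. By (H), the cells meeting this ball share a point $p\in B(q,\Gamma\rho)$, which is not a vertex. For these cells $\mathcal X_j-p\subseteq\mathcal C_j(p)$. On the ball, their velocities differ from the values at $p$ by at most $\Lambda(1+\Gamma)\rho$.

After subtracting $p$, the two paths are thus solutions of the tangent system at $p$, with inputs within $\Lambda(1+\Gamma)\rho$ of $w$. By Lemmas 1 and 2, replacing these inputs by $w$ moves each path by at most $\Lambda(1+\Gamma)\rho h=O(\rho^2)$. Lemma 5 with $r=m-1$ bounds the remaining difference by a constant times

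$$
\delta'+(\delta')^{1/(m-1)}\rho^{1-1/(m-1)}\le2\rho^2 .
$$

There are finitely many tangent tilings, so the claim follows.

*Step 4: accumulation.* Let $\xi=x-z^0$. Suppose that one of $x(t_0)$ and $z^0(t_0)$ is farther than $\Gamma\rho$ from every vertex. Restart from that state using the shift of the other path. Step 3 and Lemma 1 give

$$
\|\xi(t_0+h)\|\le e^{-\lambda h}\|\xi(t_0)\|+C_1\rho^2 . \tag{15}
$$

If instead both states are within $\Gamma\rho$ of the same vertex, then

$$
\|\xi(t_0+h)\|\le(2\Gamma+1)\rho. \tag{16}
$$

Set $C_2=\max\{2\Gamma+1,\,4MC_1/\lambda\}$. Decrease $\delta_0$ so that distinct vertices are more than $(C_2+2\Gamma)\rho$ apart. If $\|\xi(t_0)\|\le C_2\rho$, then one of the two cases above must apply. Since $1-e^{-\lambda h}\ge\lambda\rho/(4M)$, either (15) or (16) gives $\|\xi(t_0+h)\|\le C_2\rho$.

As $\xi(0)=0$, this bound holds at all multiples of $h$. Hence $\|\xi(t)\|\le(C_2+1)\rho$ for all $t$. Together with Step 1, this proves the theorem. ∎

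Since $\mathbf y_1-\mathbf Hz^0=\mathbf C_i\tilde{\mathbf x}+\mathbf H(z-z^0)$, the two theorems bound the error seen by the planner.

**Corollary 1.** *Suppose that the mode rule is (3), that $z(0)=z^0(0)$, and that the interface guarantees $\|\tilde{\mathbf x}(t)\|\le\varepsilon$ for all $t$. Then $\sup_t\|\mathbf y_1-\mathbf Hz^0\|$ is $O(\varepsilon)$ under the assumptions of Theorem 1. It is $O(\varepsilon^{1/m})$ as $\varepsilon\to0$ under those of Theorem 2.*

## IV. Examples

The examples in this section are treated analytically. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

### A. Case 1: A Priority Rule Attains the Exponent $1/m$

Let $m\ge2$, let $e_1,\dots,e_m$ be the unit vectors, and set $e_{m+1}=0$. Define

$$
\mathcal C_j=\{x:x_i\le0\text{ for }i<j,\ x_j\ge0\}\quad(j\le m),\qquad\mathcal C_{m+1}=\{x:x\le0\}.
$$

The conical system $S(x)=\operatorname{conv}\{-e_j:x\in\mathcal C_j\}$ describes a server that works on the first positive backlog and idles when there is none.

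**Lemma 6.** *The system $S$ is $0$-contracting.*

*Proof.* Let $\theta,\theta'\in\mathbb R^{m+1}$ be the mode weights of two velocities at $x$ and $x'$, and put $\Delta=\theta-\theta'$. For $j\le m$, let $\nu_j=\operatorname{sgn}(x_j-x_j')$ if $x_j\ne x_j'$, and $\nu_j=\operatorname{sgn}\Delta_j$ otherwise. Then $\nu\in\mathcal N(x-x')$, and we must show that $\sum_{j\le m}\nu_j\Delta_j\ge0$.

This is clear if no term is negative. Otherwise, by symmetry, we may assume that $x_j>x_j'$ and $\Delta_j<0$ for some $j$. Then $x'\in\mathcal C_j$, so $x_j>0$, and hence $\theta_l=0$ for all $l>j$.

Any index $l$ with $\Delta_l>0$ therefore satisfies $l<j$ and $x_l\ge0\ge x_l'$. Thus $\nu_l=1$ for every such index. Since the entries of $\Delta$ sum to zero, the inequality follows. ∎

The next lemma builds a large deviation by repeatedly moving small deviations from one coordinate into the next.

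**Lemma 7.** *Let $\delta>0$, let $N\ge1$ be an integer, and put $\rho=N^{m-1}\delta$. There are a time $\tau\le3(m-1)N^m\delta$ and functions $w,\eta,x,y$ on $[0,\tau]$ such that*

$$
\dot x\in S(x)+w,\qquad\dot y\in S(y)+w+\dot\eta,\qquad x(0)=y(0)=\eta(0)=\eta(\tau)=0,
$$

$$
\|w\|\le2,\quad\|\eta\|\le\delta,\quad\|\dot\eta\|\le1,\quad\|x\|+\|y\|\le\rho,\quad\|y(\tau)-x(\tau)\|=\rho .
$$

*Proof.* A *rest state* has $\eta=0$, $y=0$ and $x=-\xi$, where $\xi\ge0$ and $\xi_1=0$. We keep $x_1=y_1=0$ throughout, so mode 1 is always available to both paths. With $\dot\eta=0$ and $w=e_1\pm e_k$, $k\ge2$, both paths can thus be *translated* at unit speed along $\pm e_k$. We define the following moves between rest states.

*Move 2.* Let $B=\xi_2$.

- Translate by $Be_2$, so that $x_2=0$.
- For time $\delta$, use $w=e_2$ and $\dot\eta=e_1$, with $x$ in mode 2 and $y$ in mode 1. Then $\dot x=0$ and $\dot y=e_2$.
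- Translate by $-(B+\delta)e_2$, so that $y=0$.
- For time $\delta$, use $w=e_1$ and $\dot\eta=-e_1$, with $x$ in mode 1 and $y$ in mode $m+1$. Both paths stand still while $\eta$ returns to zero.

This move increases $\xi_2$ by $\delta$ and takes time $3\delta+2B$.

*Move $k$, for $3\le k\le m$.* Suppose that $\xi_i=0$ for $i<k-1$, and let $A=\xi_{k-1}$ and $B=\xi_k$. Keep $\eta=0$.

- Translate by $Ae_{k-1}$ and then by $Be_k$, so that $x_1=\dots=x_k=0$.
- For time $A$, use $w=e_k$, with $x$ in mode $k$ and $y$ in mode $k-1$. Then $\dot x=0$ and $\dot y=e_k-e_{k-1}$.
- Translate by $-(A+B)e_k$.

This move replaces $(\xi_{k-1},\xi_k)$ by $(0,A+B)$ and takes time $3A+2B$.

Let program 1 be empty. Let program $k$ consist of $N$ repetitions of "program $k-1$, then move $k$". Start program $k\ge2$ from a rest state with $\xi_1=\dots=\xi_k=0$. By induction, it ends with $\xi_k=N^{k-1}\delta$ and all other entries as they were. Its duration satisfies $\tau_k\le N(\tau_{k-1}+3N^{k-1}\delta)$, and therefore $\tau_k\le3(k-1)N^k\delta$.

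Run program $m$ from the origin. At all times $x\le0\le y$, so $\|x\|+\|y\|=\|y-x\|$. This quantity never decreases, and it ends at $\rho$. ∎

We now place this system in the architecture of [4]. Let $p=-e_1$. The concrete system and the abstraction both have the cells $\mathcal X_j=p+\mathcal C_j$, $j=1,\dots,m+1$, and their parameters are

$$
\mathbf A_j=\mathbf F_j=-3\mathbf I+(e_j-e_1)e_1^T,\qquad\mathbf B_j=\mathbf C_j=\mathbf G_j=\mathbf H=\mathbf P=\mathbf I,\qquad b_j=0. \tag{17}
$$

Both systems use mode $j$ when $\mathbf x_1\in\mathcal X_j$. The disturbance $\mathbf c$ is the same in all modes.

**Interface.** For a gain $\kappa>0$, take

$$
\mathbf u_1=v-(\kappa\mathbf I+\mathbf A_j)\tilde{\mathbf x}. \tag{18}
$$

This is the interface of [4] with $\mathbf R=\mathbf I$ and $\mathbf Q=\mathbf L=\mathbf 0$. It gives $\dot{\tilde{\mathbf x}}=-\kappa\tilde{\mathbf x}+\mathbf c$. Since $\mathbf F_j+\mathbf F_j^T\le-3\mathbf I$, the matrix inequalities of [4] hold with the identity matrix, zero multipliers and decay parameter $\min\{2\kappa,3\}$.

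**Theorem 3.** *The abstraction (17) is contracting in the $\ell_1$ norm with $\lambda=1$. Let $\kappa\ge60(m-1)$ and $\mathbf x_1(0)=z(0)=z^0(0)=p$, and use the interface (18).*

1. *For every input and every disturbance with $\|\mathbf c\|\le2$, we have $\|\mathbf y_1-z\|\le2/\kappa$ at all times.*
2. *For some input with $\|v\|\le6$ and some disturbance with $\|\mathbf c\|\le2$, the executed abstraction is a $(1/\kappa)$-trajectory and, at some time $\tau\le1/20$,*

$$
\|\mathbf y_1(\tau)-z^0(\tau)\|=\|z(\tau)-z^0(\tau)\|\ge\frac{\kappa^{-1/m}}{60\,m\,2^m}.
$$

*In particular, the exponent in Theorem 2 cannot be increased.*

*Proof.* Let $\ell(z)=\max\{1,-z_1\}$. Checking the cases $z_1>-1$ and $z_1\le-1$ shows that the unforced nominal map is

$$
\Phi(z)=-3z+\ell(z)\big(e_1+S(z-p)\big).
$$

For $g\in S(z-p)$ and $g'\in S(z'-p)$, the difference of the corresponding velocities is

$$
-3(z-z')+\ell(z)(g-g')+(\ell(z)-\ell(z'))(e_1+g').
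$$

The function $\ell$ is positive and $1$-Lipschitz, and $\|e_1+g'\|\le2$. The functional from Lemma 6 thus satisfies (6) with $\lambda=1$. Part 1 follows from $\dot{\tilde{\mathbf x}}=-\kappa\tilde{\mathbf x}+\mathbf c$.

For part 2, apply Lemma 7 with

$$
\delta=1/\kappa,\qquad N=\big\lfloor(60(m-1)\delta)^{-1/m}\big\rfloor\ge1 .
$$

Then $\tau\le1/20$. On $[0,\tau]$ choose $v=w-4e_1$ and $\mathbf c=\dot\eta+\kappa\eta$, and set both to zero afterwards. These signals obey the stated bounds and give $\tilde{\mathbf x}=\eta$, extended by zero. Hence $z$ is a $\delta$-trajectory and $\mathbf y_1(\tau)=z(\tau)$.

We have $\mathbf F_jp=4e_1-e_j$ and $\|\mathbf F_j\|\le5$. Consequently, the following four paths are solutions of $\Phi$ with zero shift:

- $z^0$, with input $v$;
- $p+x$, with an input within $5\|x\|$ of $v$;
- $\mathbf x_1=z+\eta$, with an input within $5\delta$ of $v+\dot\eta$;
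- $p+y$, with an input within $5\|y\|$ of $v+\dot\eta$.

Applying Lemma 1 to the first pair and to the second pair gives

$$
\|z^0(\tau)-p-x(\tau)\|+\|\mathbf x_1(\tau)-p-y(\tau)\|\le5\tau(\rho+\delta)\le\rho/2 .
$$

Thus $\|\mathbf x_1(\tau)-z^0(\tau)\|\ge\rho/2=N^{m-1}\delta/2$. The inequality $N\ge\frac12(60(m-1)\delta)^{-1/m}$ now gives the stated bound. ∎

By Corollary 1, the worst-case distance from the plan over these inputs and disturbances has exact order $\kappa^{-1/m}$. Achieving an accuracy $\epsilon$ relative to the plan therefore requires a gain of order $\epsilon^{-m}$ in (18), although the tracking error suggests $\epsilon^{-1}$.

### B. Case 2: The Role of the Assumptions

*A common Lyapunov function cannot replace contraction.* Let $\dot z=-2z+v$ for $z\le1$ and $\dot z=-z+v$ for $z\ge1$. Both unforced modes have the Lyapunov function $z^2$. Take $v=3/2$ and $z(0)=1-\delta$ with $\delta<1/4$. The plan converges to $3/4$. A $\delta$-trajectory may use the second mode from the start and converge to $3/2$. The drift is at least $3/4$ for every such $\delta$.

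*Theorem 2 needs a common input matrix.* In the plane, let

$$
\varphi_\pm(z,v)=-z\pm(-1,v)^T\quad\text{on }\{\pm z_1\ge0\},\qquad\mathcal U=[-1,1].
$$

A difference of two velocities has the form $-(z-z')+\sigma(-1,v)^T$ with $\sigma(z_1-z_1')\ge0$. Taking $\nu_1=\operatorname{sgn}\sigma$ when $\sigma\ne0$ shows that (6) holds with $\lambda=1$. The plan from the origin stays there for every input.

Now alternate between mode $+$ with $v=1$ and mode $-$ with $v=-1$, each for time $\delta$. Then $|z_1|\le1-e^{-\delta}\le\delta$, so this is a $\delta$-trajectory. However, $\dot z_2=1-z_2$, and the drift is at least $1$ for every $\delta$.

## V. Conclusion

We studied how far a contracting PWA abstraction drifts from its plan when its partition follows the tracking error. For smooth norms, the drift is linear in the displacement of the partition. For arbitrary norms, with a common input matrix and bounded inputs and initial states, its worst-case order is the $m$-th root of the displacement, and a priority rule attains this order. Some of the constants come from compactness arguments and depend on the geometry of the partition. Computing them efficiently, and finding the exact exponent of a given abstraction, remain open.
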